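# The Breakdown Number of Multiple Kernel k-Means with Mutual Kernel Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiple kernel k-means with incomplete kernels and mutual kernel completion (MKKM-IK-MKC) uses one coefficient vector both to reconstruct the base kernels and to combine them. This design has been credited with robustness to irrelevant kernels. We determine how far that robustness extends. Suppose that the number of clusters is fixed, that the clean views share a kernel with small clustering loss, and that every pair of samples is observed together in a constant fraction of the $m$ views. Put $\tau=2/(\lambda n)$, where $\lambda$ is the regularization parameter and $n$ is the sample size. The number of corrupted kernels needed to spoil a global minimizer is $\Theta(\min\{m,\sqrt m+\tau\})$ while $\tau$ is below a small multiple of $m^2$. If the clean loss may be positive, the number is at most one once $\tau$ exceeds a large multiple of $m^2$. Thus, for fixed $\lambda$ and large $n$, only $\Theta(\sqrt m)$ corrupted kernels are tolerated. For two balanced clusters, complete kernels, ideal clean views and $\tau\le1$, we find the sharp thresholds: $\sqrt{2m}$ irrelevant kernels, or $\frac83m^{2/3}$ if they are pairwise uncorrelated. The plain average kernel tolerates a linear number in both cases.

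**Index Terms**—Multiple kernel clustering, incomplete kernels, mutual kernel completion, breakdown point

## 1 Introduction

Multiple kernel clustering combines several kernel matrices, one for each view of the data. In practice some views are absent for some samples, and some views are unrelated to the clusters. Liu et al. [1] address both difficulties. Their first method, MKKM-IK, optimizes the absent entries together with the clustering. Their second, MKKM-IK-MKC, also asks each kernel to be close to a combination of the others, formed with the coefficients used for clustering. They argue that sharing the coefficients suppresses irrelevant kernels, and they report an experiment in which one added noise kernel receives weight zero.

This leaves a quantitative question. *How many irrelevant kernels can mutual kernel completion withstand, and how much can be gained by tuning it?*

We answer the question with matching bounds. The reconstruction term holds $\sum_p\beta_pK_p$ near the average kernel, so it can redistribute the weight of the irrelevant kernels without removing it. The clustering uses $\sum_p\beta_p^2K_p$. When the redistributed weight lands on one kernel, squaring amplifies it. In one of our examples, 37 of 48 kernels are ideal and ten of the other eleven receive weight exactly zero, yet the output is independent of the true labels.

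Our contributions are as follows.

1. For well-clustered data and missing patterns that cover every pair of samples in a constant fraction of the views, we find the order of the breakdown number of the global minimizers. Only a window of $\lambda$ of constant ratio is left out (Theorem 1).
2. Under the same covering condition, we prove a recovery guarantee that allows arbitrary corrupted kernels. It also shows that a final clustering with $\sum_p\beta_pK_p$ restores linear tolerance at fixed $\lambda$ (Theorem 2).
3. We construct matching examples. They persist when the clean views are absent, in any covering pattern, on a small constant fraction of the samples (Theorem 3).
4. For two balanced clusters, complete kernels, ideal clean views and $\lambda\ge2/n$, we obtain sharp constants. These apply to the iterates of the published algorithm as well as to global minimizers (Theorem 4).

## 2 Related Work

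### 2.1 Multiple Kernel k-Means with Mutual Kernel Completion

Let $s_p\subseteq\{1,\dots,n\}$ be the set of samples present in view $p$. MKKM-IK-MKC [1, Eq. (11)] minimizes

$$\operatorname{Tr}\Big(\sum_p\beta_p^2K_p\,(I-HH^\top)\Big)+\frac\lambda2\sum_p\Big\|K_p-\sum_{q\ne p}\beta_qK_q\Big\|_F^2. \tag{1}$$

The variables are $H\in\mathbb R^{n\times k}$ with orthonormal columns, a probability vector $\beta$, and positive semidefinite (PSD) matrices $K_p$ that agree with the data on $s_p\times s_p$. The algorithm of [1] alternates between these three blocks. It updates $H$ and $\beta$ exactly and the kernels approximately. On complete kernels, the kernel update changes nothing.

Bhadra et al. [2] earlier reconstructed each kernel from the others, with separate coefficients for each view. Penalizing correlations between the selected kernels comes from [3]. Our results concern the shared coefficients of Eq. (1).

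### 2.2 Robustness of Clustering

The finite-sample breakdown point is due to Donoho and Huber [4]. Hennig [5] studies it for mixture models, and Yan and Sarkar [6] analyze kernel clustering with outliers. These works corrupt samples, whereas we corrupt views.

The closest work is that of Bang et al. [7]. They show, by an example and simulations, that perturbing a view can mislead methods that minimize over kernel weights, and they propose a min-max alternative. We know of no earlier bound, in either direction, on the number of corrupted kernels tolerated by Eq. (1).

## 3 Formulation

### 3.1 The Breakdown Number

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. Put $X_p=K_p/n$, $P=HH^\top$ and $\tau=2/(\lambda n)>0$. Dividing Eq. (1) by $\lambda n^2/2$ gives

$$F=\sum_p\Big\|X_p-\sum_{q\ne p}\beta_qX_q\Big\|^2+\tau\sum_p\beta_p^2d_p(P),\qquad d_p(P)=\langle X_p,I-P\rangle. \tag{2}$$

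Call a matrix *standard* if it is PSD with all diagonal entries $1/n$. This is the unit-diagonal scaling of [1]. The data are the blocks $X_p^\natural(s_p,s_p)$ of standard matrices $X_p^\natural$. As in Eq. (1), the imputed matrices need only be PSD. All our examples are also centered.

The missing pattern is *$\gamma$-covering* if every pair $i,j$, including $i=j$, lies in $s_p$ for at least $\gamma m$ views. No view needs to be complete. For example, if each view of each sample is observed independently with probability $q$, a Chernoff bound gives $\gamma=q^2/2$ with high probability when $mq^2\gg\log n$.

Given a standard reference kernel $X^*$, define

$$L(P)=\langle X^*,I-P\rangle,\qquad \rho^*=\min_PL(P),\qquad D=\sum_p\|X_p^\natural-X^*\|^2,$$

where $P$ ranges over orthogonal projectors of rank $k$. Thus $L\in[0,1]$ is the relaxed kernel k-means loss on the reference kernel. If all but $r$ views equal $X^*$, then $D\le2r$.

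**Definition 1.** Fix $k\ge2$, $\gamma\in(0,1]$ and $\rho\ge0$. Consider instances of any sample size with a $\gamma$-covering pattern and $\rho^*\le\rho$. The *breakdown number* $b(m,\tau)$ is the least $r$ for which some such instance has $X_p^\natural=X^*$ for all but at most $r$ views, and has a global minimizer of Eq. (2) with $L(P)>1/2$.

### 3.2 A Decomposition of the Reconstruction Term

For any feasible point, let

$$A=\frac1m\sum_pX_p,\quad \bar X=\sum_p\beta_pX_p,\quad V=\sum_p\|X_p-A\|^2,\quad U=\sum_p\beta_p\|X_p-\bar X\|^2.$$

**Lemma 1.** *We have $F=V+G$, where*

$$G=m\|\bar X-A\|^2+2U+\sum_p\beta_p^2\big(\|X_p\|^2+\tau d_p(P)\big). \tag{3}$$

*Proof.* The $p$th residual in Eq. (2) is $(X_p-\bar X)+\beta_pX_p$. Expand its square and sum over $p$, using $\sum_p\|X_p-\bar X\|^2=V+m\|\bar X-A\|^2$ and $\sum_p\beta_p\langle X_p-\bar X,X_p\rangle=U$. ∎

All terms are nonnegative. The first term of Eq. (3) pulls $\bar X$ toward the average of all kernels, including the irrelevant ones. The second rewards moving the weight of several kernels onto one kernel near their mean.

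## 4 Breakdown Analysis

**Theorem 1.** *There are positive constants $\rho_0<1$, $c$, $C$ and $m_0$, depending only on $k$ and $\gamma$, such that for $\rho\le\rho_0$, $m\ge m_0$ and $0<\tau\le cm^2$,*

$$c\min\{m,\sqrt m+\tau\}\le b(m,\tau)\le C\min\{m,\sqrt m+\tau\}.$$

*If $0<\rho\le\rho_0$, $m\ge m_0$ and $\tau\ge24m^2/\rho$, then $b(m,\tau)\le1$.*

Table 1 lists the resulting regimes. Every fixed $\lambda$ falls in the first one as $n$ grows. Linear tolerance requires $\lambda$ to lie between orders $1/(nm^2)$ and $1/(nm)$.

**TABLE 1. Breakdown number for fixed $k$, $\gamma$ and small $\rho>0$**

| Range of $\tau=2/(\lambda n)$ | $b(m,\tau)$ |
|---|---|
| $\tau\le\sqrt m$ | $\Theta(\sqrt m)$ |
| $\sqrt m\le\tau\le m$ | $\Theta(\tau)$ |
| $m\le\tau\le cm^2$ | $\Theta(m)$ |
| $\tau\ge24m^2/\rho$ | at most 1 |

The lower bound on $b$ follows from a more general guarantee, in which no view has to equal $X^*$.

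**Theorem 2.** *For a $\gamma$-covering pattern, Eq. (2) has a global minimizer. Every global minimizer satisfies*

$$L(P)\le C\left(\rho^*+\frac{D+1}{\min\{m,\sqrt m+\tau\}}+\frac{\tau}{m^2}\right)^{1/2}, \tag{4}$$

*where $C$ depends only on $k$ and $\gamma$. If $P'$ is a top-$k$ eigenprojector of $\bar X$ at that minimizer, then*

$$L(P')\le\rho^*+C\left(\frac{D+1}{m}+\frac{\tau}{m^2}\right)^{1/2}. \tag{5}$$

Eq. (5) gives a repair that costs one more eigendecomposition. After solving Eq. (1), cluster with $\sum_p\beta_pK_p$. In the setting of Theorem 1, this tolerates $\Omega(m)$ corrupted kernels for every $\tau\le cm^2$.

The main difficulty with incomplete kernels is that the clustering term depends on the traces of the imputed matrices. Frobenius bounds do not control these traces uniformly in $n$. Lemma 2 in the appendix supplies the needed control.

## 5 Worst-Case Examples

### 5.1 The Pooled Instance

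Index the samples by $(u,z)\in\{1,\dots,k\}\times\{\pm1\}^k$, with each value repeated equally often. The true label is $u$. Let $P_Y$ project onto the span of the centered label indicators, and let $z_j\in\{\pm1\}^n$ list the $j$th signs. Define

$$Y=\frac{P_Y}{k-1},\qquad Z_j=\frac{z_jz_j^\top}{n},\qquad P_N=\sum_{j=1}^kZ_j,\qquad N=\frac{P_N}{k}.$$

The matrices $Y,Z_1,\dots,Z_k$ are standard and have orthogonal ranges. The matrix $Y$ is the ideal kernel.

For $r\equiv1\pmod k$, the *pooled instance* has reference $X^*=Y$ and the following views:

- view 1, equal to $N$;
- $(r-1)/k$ copies of each $Z_j$, called *donors*;
- $m-r$ *clean* copies of $Y$.

Moving the donors' weight to view 1 leaves $\bar X$ unchanged and decreases $U$. The squared weight of view 1 then becomes about $r^2/m^2$, while the squared clean weights sum to about $1/m$. The next theorem makes this rigorous for the joint problem.

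**Theorem 3.** *(a) For every $k\ge2$, $\gamma\in(0,1]$ and $\delta>0$, there are $\varepsilon>0$ and $C_1\ge1$ with the following property. Take the pooled instance with*

$$C_1(\sqrt m+\tau)\le r\le m/2.$$

*Take any $\gamma$-covering pattern in which the $r$ irrelevant views are complete and at most $\varepsilon n$ samples have an absent view. Then every global minimizer has $L(P)\ge1-\delta$.*

*(b) Let $0<\rho<1$, $m\ge3$ and $\tau\ge24m^2/\rho$. There is a complete instance with $\rho^*\le\rho$ and one corrupted view on which every global minimizer has $L(P)\ge1-\rho/2$.*

### 5.2 Sharp Thresholds for Two Clusters

Let $k=2$ and $\tau\le1$, and let all kernels be complete. Suppose that $m-r$ views equal $Y=yy^\top/n$ for a balanced sign vector $y$. The other $r$ views are standard and *irrelevant*, meaning that $X_py=0$.

Starting from any rank-two projector $P_0$, minimize Eq. (2) over $\beta$, and then over $P$. This description covers all global minimizers. It also covers every $H$ that the algorithm of [1] computes after its first weight update.

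**Theorem 4.** *In this setting, fix $\eta>0$ and let $m$ be sufficiently large.*

*(a) If $r\le(1-\eta)\sqrt{2m}$, then $Py=y$. For odd $r$ with $(1+\eta)\sqrt{2m}\le r\le m^{3/4}$, the pooled instance gives $Py=0$.*

*(b) Suppose also that $\langle X_p,X_q\rangle=0$ for all distinct irrelevant views. If $r\le(\frac83-\eta)m^{2/3}$, then $Py=y$. If $(\frac83+\eta)m^{2/3}\le r\le m^{3/4}$, some such instance gives $Py=0$.*

For comparison, $y$ has eigenvalue $1-r/m$ in the average kernel. The second eigenvalue of the irrelevant part is at most $r/(2m)$ in case (a), and at most $1/m$ in case (b). Averaging therefore retains $y$ for all $r<2m/3$ in case (a), and for all $r\le m-2$ in case (b).

### 5.3 An Example with 48 Kernels

Take the pooled instance with $k=2$, $m=48$, $r=11$ and any $\lambda\ge2/n$. This is the number of kernels in the Caltech101 experiments of [1].

By Eq. (14) below and the optimality check that follows it, all ten donors receive weight zero and $0.212<\beta_1<0.217$. In $\sum_p\beta_p^2X_p$, both irrelevant directions have eigenvalue $\beta_1^2/2>0.022$. The label direction has eigenvalue $(1-\beta_1)^2/37<0.017$.

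Hence the rows of $H$ depend only on $z$. Any two-class labeling that is a function of these rows is correct on exactly half of the samples.

## 6 Conclusion

Under the assumptions of Theorem 1, MKKM-IK-MKC with fixed $\lambda$ and large $n$ tolerates $\Theta(\sqrt m)$ corrupted kernels. Linear tolerance can be obtained by rescaling $\lambda$, or by using linear weights in the final clustering.

Theorems 1–3 concern global minimizers. We have not analyzed the approximate kernel update of [1] on incomplete data. Nor have we treated patterns in which some pairs of samples share no view, which the experiments of [1] allow.

## Appendix: Proofs

In Sections A–D, $C$ and $c$ denote positive constants that depend only on $k$ and $\gamma$ and may change between occurrences.

### A. Minimum-Variance Completions

Let $P^*$ minimize $L$. If $P$ is a top-$k$ eigenprojector of a symmetric matrix $Z$, then $\langle Z,P^*-P\rangle\le0$. Hence

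$$L(P)-\rho^*=\langle X^*,P^*-P\rangle\le\sqrt{2k}\,\|Z-X^*\|. \tag{6}$$

On $s_p\times s_p$ we have $A-X^*=(A-X_p)+(X_p^\natural-X^*)$. Summing squares over these blocks shows that every feasible completion satisfies

$$\gamma m\|A-X^*\|^2\le2V+2D. \tag{7}$$

Thus $V$ and $F\ge V$ have compact sublevel sets on the feasible set, and both attain their minima. Let $X^\circ$ be a completion that minimizes $V$, with value $V^\circ\le D$ and average $A^\circ$. Let $P^\circ$ be a top-$k$ eigenprojector of $A^\circ$, and put $\sigma=\langle A^\circ,I-P^\circ\rangle$.

**Lemma 2.** *We have $\|A^\circ-X^*\|\le C\sqrt{D/m}$ and $\sigma\le C(\rho^*+\sqrt{D/m})$.*

*Proof.* The first claim follows from Eq. (7).

Since $V=\min_T\sum_p\|X_p-T\|^2$, each $X_p^\circ$ is the feasible matrix nearest to $A^\circ$. Let $\Pi_p$ project onto the coordinates outside $s_p$, and let $Q_p$ project onto the range of $X_p^\circ$. For every matrix $B$ and real $t$, the matrix

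$$(I+t\Pi_pB)X_p^\circ(I+t\Pi_pB)^\top$$

is feasible. Differentiating its squared distance from $A^\circ$ at $t=0$ gives $\Pi_p(X_p^\circ-A^\circ)X_p^\circ=0$. Multiplying by the pseudoinverse of $X_p^\circ$ gives $\Pi_pX_p^\circ=\Pi_pA^\circ Q_p$. The observed diagonal entries agree with those of $X^*$, so

$$\operatorname{Tr}X_p^\circ=\operatorname{Tr}\big((I-\Pi_p)X^*\big)+\operatorname{Tr}(\Pi_pA^\circ Q_p).$$

Split $A^\circ=A_1+A_2$ with $A_1=P^\circ A^\circ$. Then $A_2\succeq0$ has trace $\sigma$. The matrix $A_1(I-Q_p)=P^\circ(A^\circ-X_p^\circ)(I-Q_p)$ has rank at most $k$, so

$$\operatorname{Tr}(\Pi_pA_1Q_p)\le\operatorname{Tr}(\Pi_pA_1)+\sqrt k\,\|A^\circ-X_p^\circ\|.$$

Also,

$$\operatorname{Tr}(\Pi_pA_2Q_p)=\langle A_2^{1/2}\Pi_p,A_2^{1/2}Q_p\rangle\le\tfrac12\operatorname{Tr}(\Pi_pA_2)+\tfrac12\sigma.$$

Average over $p$. The mean $\bar\Pi$ of the $\Pi_p$ satisfies $0\preceq\bar\Pi\preceq(1-\gamma)I$, and $\operatorname{Tr}A^\circ=\operatorname{Tr}A_1+\sigma$. Therefore

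$$\frac\gamma2\sigma\le\operatorname{Tr}\big((I-\bar\Pi)(X^*-A_1)\big)+\sqrt{kD/m}.$$

The trace on the right is at most the nuclear norm of

$$X^*-A_1=P^\circ(X^*-A^\circ)+(I-P^\circ)(X^*-A^\circ)P^\circ+(I-P^\circ)X^*(I-P^\circ).$$

That norm is at most $2\sqrt k\,\|X^*-A^\circ\|+L(P^\circ)$. Eq. (6) and the first claim complete the proof. ∎

### B. Proof of Theorem 2

Put $D_1=D+1$ and $\theta=(D_1/m+\tau/m^2)^{1/2}$. Since $L\le1$, we may assume $\theta\le1$.

Evaluate $F$ at $X^\circ$, $P^\circ$ and uniform weights. By Lemma 1, the value is at most $V^\circ+B/m$, where

$$B=3D+\|A^\circ\|^2+\tau\sigma\le C(D_1+\tau\sigma).$$

Lemma 2 gives $\sigma\le C$, so $B/m^2\le C\theta^2$. At a global minimizer we obtain

$$(V-V^\circ)+m\|\bar X-A\|^2+2U+\tau\sum_p\beta_p^2d_p(P)\le B/m, \tag{8}$$

and every term on the left is nonnegative. In particular, $V/m\le C\theta^2$. Together with Eq. (7), this gives

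$$\|\bar X-X^*\|\le C\theta,\qquad\frac1m\sum_p\|X_p-X^*\|\le C\theta. \tag{9}$$

Eq. (5) now follows from Eq. (6). For Eq. (4) we distinguish two cases.

*Case $\tau\le\sqrt m$.* Optimality makes $P$ a top-$k$ eigenprojector of $Z=\|\beta\|_2^{-2}\sum_p\beta_p^2X_p$. By Cauchy–Schwarz and $\|\beta\|_2\ge m^{-1/2}$,

$$\|Z-\bar X\|^2\le\frac{U\sum_p\beta_p^3}{\|\beta\|_2^4}\le\frac{U}{\|\beta\|_2}\le\frac{B}{\sqrt m}\le C\Big(\rho^*+\frac{D_1}{\sqrt m}\Big).$$

The last step uses Lemma 2 and $\sqrt{D/m}\le D_1/\sqrt m$. Eqs. (6) and (9) give Eq. (4).

*Case $\tau>\sqrt m$.* Put $e=L(P)-\rho^*$ and $\psi_p=\max\{0,\langle X_p,P^*-P\rangle\}$. Since $d_p(P)$ and $d_p(P^*)$ are nonnegative, $d_p(P)\ge\psi_p$. By Eq. (9),

$$\sum_p\beta_p\psi_p\ge e-C\theta,\qquad\frac1m\sum_p\psi_p\le e+C\theta.$$

Using Eq. (8) and $m\beta_p^2\ge2\beta_p-1/m$, we get

$$B/\tau\ge m\sum_p\beta_p^2\psi_p\ge e-C\theta.$$

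Thus $L(P)\le C(\rho^*+\theta+D_1/\tau)$. Since $L\le1$, this implies Eq. (4). ∎

### C. Proof of Theorem 3

**Part (a).** Let $\mathcal C$ be the set of clean views. Put

$$\mu=\frac rm,\quad J=N-Y,\quad h=\|J\|^2,\quad\omega=\sqrt\varepsilon+C_1^{-1/2},\quad E=\omega\mu^2+\frac{1+\tau}m.$$

We will choose $\omega\le1$ small. The constants $C,c$ do not depend on this choice. The assumption on $r$ gives

$$E\le2\omega\mu,\qquad E\le2(1+\tau)\omega\mu^2. \tag{10}$$

Let $\beta^\circ$ put weight $\mu$ on view 1, zero on the donors, and $1/m$ on each clean view. Under these weights, $\bar X=A$ for every feasible completion. We will also use the identity

$$U=\sum_p\beta_p\|X_p-Y\|^2-\|\bar X-Y\|^2.$$

*Step 1: the imputed kernels stay near $Y$.* Write $\Delta_p=X_p-X_p^\natural$, let $\bar\Delta$ be their mean, and put $\kappa^2=m^{-1}\sum_p\|\Delta_p\|^2$. Then $A=Y+\mu J+\bar\Delta$.

Each entry is nonzero in at most $(1-\gamma)m$ of the $\Delta_p$, so $\|\bar\Delta\|^2\le(1-\gamma)\kappa^2$. Moreover, $\bar\Delta$ has at most $2\varepsilon n^2$ nonzero entries, and $|J_{ij}|\le2/n$. Hence

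$$\frac{V(X)-V(X^\natural)}m=\kappa^2-\|\bar\Delta\|^2-2\mu\langle J,\bar\Delta\rangle\ge\gamma\kappa^2-2\mu\sqrt{8\varepsilon}\,\kappa.$$

At $(\beta^\circ,X^\natural,P_N)$ we have $G\le C\mu$. So both $X^\circ$ and the completion at any global minimizer satisfy $V\le V(X^\natural)+C\mu$. Both therefore have $\kappa^2\le C(\varepsilon+1/r)\mu^2$, and so

$$\kappa\le C\omega\mu,\qquad\big|\|A-Y\|^2-h\mu^2\big|\le C\omega\mu^2.$$

*Step 2: an upper bound on $G$.* By Lemma 2, $\operatorname{Tr}A^\circ\le\sqrt k\|A^\circ\|+\sigma\le C$. Evaluate Eq. (3) at $(\beta^\circ,X^\circ,P_N)$. Here $d_1=0$, and the clean views contribute at most $C(1+\tau)/m$ to the last sum. Step 1 gives

$$G\le2h\mu(1-\mu)+\mu^2/k+CE. \tag{11}$$

Since $X^\circ$ minimizes $V$, Eq. (11) also holds at every global minimizer of $F=V+G$.

*Step 3: a lower bound on $G$.* Fix a global minimizer. Let $\alpha$ be the total donor weight, $a=\alpha+\beta_1$, and $W=\bar X-A$.

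On the block of samples with no absent view, $W=\sum_jw_j(Z_j-Y)$ for coefficients with $\sum_jw_j=a-\mu$. The Gram matrix of the matrices $Z_j-Y$ is $I+\mathbf1\mathbf1^\top/(k-1)$. Restricting them to that block changes each Gram entry by at most $8\varepsilon$. For $\varepsilon\le1/(16k)$, it follows that $|a-\mu|\le\sqrt{2k}\,\|W\|$.

Since $\|Z_j-Y\|^2=h+1-1/k$ and $2\mu/k\le1/2$, we have

$$\begin{aligned}
2\sum_p\beta_p\|X_p-Y\|^2&\ge2h\mu-C\|W\|+\alpha+2\sum_{p\in\mathcal C}\beta_p\|\Delta_p\|^2,\\
2\|\bar X-Y\|^2&\le2h\mu^2+C\omega\mu^2+C\|W\|+2\|W\|^2,\\
\beta_1^2\|N\|^2&\ge\frac{\mu^2+2\mu(\beta_1-\mu)}k\ge\frac{\mu^2}k-C\|W\|-\frac\alpha2.
\end{aligned}$$

For a clean view,

$$\|X_p\|^2+\|\Delta_p\|^2\ge\max\{\|X_p\|^2,\|Y\|^2/2\}\ge c\|X_p\|.$$

Insert these bounds in Eq. (3) and compare with Eq. (11). The hypotheses force $m\ge4$, so the terms linear in $\|W\|$ can be absorbed at a cost of $C/m$. This yields

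$$\frac m4\|W\|^2+\frac\alpha2+c\sum_{p\in\mathcal C}\beta_p^2\|X_p\|+\tau\beta_1^2d_1(P)\le CE. \tag{12}$$

*Step 4: the output follows view 1.* Eqs. (10) and (12) give $\alpha\le C\omega\mu$ and $\|W\|^2\le C\omega\mu^2$. Thus $\beta_1\ge\mu/2$ when $\omega$ is small.

If $\tau\ge1$, the same equations give $d_1(P)\le C\omega$. If $\tau<1$, they give

$$\Big\|\beta_1^{-2}\sum_p\beta_p^2X_p-N\Big\|\le\beta_1^{-2}\Big(\alpha^2+\sum_{p\in\mathcal C}\beta_p^2\|X_p\|\Big)\le C\omega.$$

Eq. (6), with $N$ as the reference kernel, again gives $d_1(P)\le C\omega$.

Finally, $\langle P_Y,P\rangle\le k-\langle P_N,P\rangle=kd_1(P)$. Therefore $L(P)\ge1-2d_1(P)\ge1-\delta$ for sufficiently small $\omega$.

**Part (b).** Use the samples of Section 5.1, so that $n\ge2k+1$. Let view 1 be $N$, and let all other views equal

$$X^*=(1-\rho)Y+\frac{\rho}{n-1}\Big(I-\frac{\mathbf1\mathbf1^\top}{n}\Big).$$

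Then $\rho/2\le\rho^*\le\rho$. The choice $\beta_1=1$, $P=P_N$ has $G\le3m$, and $V$ is fixed. Every global minimizer therefore satisfies

$$S:=\sum_{p>1}\beta_p^2\le\frac{6m}{\rho\tau}\le\frac1{4m}.$$

By Cauchy–Schwarz, $\beta_1\ge1/2$. The combined kernel annihilates $\mathbf1$. On $\mathbf1^\perp$ it equals a nonnegative multiple of the identity plus

$$\frac{\beta_1^2}kP_N+\frac{S(1-\rho)}{k-1}P_Y.$$

For $m\ge3$ the first coefficient is strictly larger. Thus $P=P_N$, and $L(P)=1-\rho k/(n-1)\ge1-\rho/2$. ∎

### D. Proof of Theorem 1

Insert $D\le2r$ in Eq. (4). If $\rho_0$ and $c$ are small and $m$ is large, then $L(P)\le1/2$ whenever $\tau\le cm^2$ and $r\le c\min\{m,\sqrt m+\tau\}$. This proves the lower bound.

Replacing every view by $N$, with reference $Y$, shows that $b\le m$. Let $r$ be the least integer with $r\ge C_1(\sqrt m+\tau)$ and $r\equiv1\pmod k$, where $C_1$ corresponds to $\delta=1/4$. If $r\le m/2$, Theorem 3(a) with complete kernels gives $b\le r$. Otherwise $b\le m<2r$. This proves the upper bound. The last assertion is Theorem 3(b). ∎

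### E. Proof of Theorem 4

Write $d_p=d_p(P_0)\in[0,1]$ and $g=m-r$. Let $a$ be the total irrelevant weight. The function $F$ is strictly convex in $\beta$, so every clean weight equals $(1-a)/g$. Half of its $p$th partial derivative is

$$\Gamma_p=\langle(m-2)\bar X-mA,X_p\rangle+(1+\beta_p)\|X_p\|^2+\tau\beta_pd_p.$$

The minimizer is characterized by a number $\nu$ such that $\Gamma_p\ge\nu$ for all $p$, with equality when $\beta_p>0$. For a clean view,

$$\Gamma_p=r-1-(m-2)a+\zeta,\qquad\zeta=\frac{(1+\tau d_p)(1-a)}g\in[0,2/g]. \tag{13}$$

Let $T$ be the sum of $\beta_p^2X_p$ over the irrelevant views, and let $t_2$ be its second largest eigenvalue. In the combined kernel, $y$ has eigenvalue $(1-a)^2/g$. Thus $Py=y$ if $t_2$ is smaller than this value, and $Py=0$ if $t_2$ is larger. In every case below $a=o(1)$, so the value to be compared with $t_2$ is $(1+o(1))/m$.

**Part (a), recovery.** We may assume $a>0$. Let $M$ be the sum of $(\beta_p/a)X_p$ over the irrelevant views. It has trace one, so its two largest eigenvalues $x_1\ge x_2$ satisfy $x_2\le1/2$. Averaging the irrelevant $\Gamma_p$ with weights $\beta_p/a$, and using Eq. (13), gives

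$$(m-2)a\|M\|^2-rx_1\le\nu\le r-(m-2)a.$$

Hence

$$a\le\frac r{m-2}\cdot\frac{1+x_1}{1+x_1^2+x_2^2}.$$

Now

$$(1+x_1)\sqrt{2x_2}\le(1+x_1)(\tfrac12+x_2)\le1+x_1^2+x_2^2.$$

Indeed, with $u=x_1-\frac12$ and $v=x_2-\frac12\le0$, the last difference is $u^2-uv+v^2-v/2\ge0$. Since $T\preceq a^2M$, we get

$$t_2\le a^2x_2\le\frac{r^2}{2(m-2)^2}\le\frac{(1-\eta)^2+o(1)}m.$$

**Part (a), failure.** In the pooled instance, give the donors weight zero, so that $\beta_1=a$. Equality of $\Gamma_1$ and Eq. (13) is the linear equation

$$\tfrac32(m-2)a=\tfrac32(r-1)+\zeta-(\tfrac12+\tau d_1)a. \tag{14}$$

Its solution is $a=(r+O(1))/(m-2)$, which lies in $(0,1/3)$ for large $m$. For a donor, $\Gamma_p-\Gamma_1=(1-a)/2-\tau ad_1\ge0$ whenever $a\le1/3$. These weights are therefore optimal, and

$$t_2=a^2/2\ge\big((1+\eta)^2-o(1)\big)/m.$$

**Part (b), recovery.** By part (a), we may assume $\sqrt m\le r\le m^{3/4}$. For an irrelevant view, orthogonality gives

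$$\Gamma_p=c_p\beta_p,\qquad c_p=(m-1)\|X_p\|^2+\tau d_p\in(0,m].$$

If $a=0$, Eq. (13) would give $\nu>0=\Gamma_p$, which is impossible. Hence $\nu>0$, and $\beta_p=\nu/c_p$ for every irrelevant view. Eq. (13) then gives $a\le r/(m-2)<1$, so it holds with $\Gamma_p=\nu$. Also $a\ge\nu r/m$, so $\nu\le2$. It follows that $a=(1+o(1))r/m$.

Put $x_p=m/c_p\ge1$. With the sum taken over irrelevant views,

$$\beta_p=\frac{ax_p}{\sum_qx_q},\qquad\|X_p\|\le(1+o(1))x_p^{-1/2}.$$

PSD matrices with zero inner product have orthogonal ranges. So the two largest eigenvalues of $T$ come either from one kernel or from two. In the first case, with $x=x_p$ for that kernel,

$$t_2\le\frac{\beta_p^2\|X_p\|}{\sqrt2}\le(1+o(1))\frac{a^2x^{3/2}}{\sqrt2\,(x+r-1)^2}.$$

In the second case, let $x$ be the smaller of the two values $x_p$. Then

$$t_2\le(1+o(1))\frac{a^2x^{3/2}}{(2x+r-2)^2}.$$

For $s>0$, the maximum of $x^{3/2}/(x+s)^2$ is $3\sqrt3/(16\sqrt s)$, attained at $x=3s$. Both cases therefore give

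$$t_2\le(1+o(1))\frac{(3r/8)^{3/2}}{m^2}. \tag{15}$$

For $r\le(\frac83-\eta)m^{2/3}$, this is below the eigenvalue of $y$.

**Part (b), failure.** Use distinct balanced columns of a sufficiently large Sylvester–Hadamard matrix, one of which is $y$. Each column $z$ defines a standard rank-one kernel $zz^\top/n$. Let $r-1$ irrelevant views be such kernels. Let the remaining view be

$$X_1=t(Z_1+Z_2)+(1-2t)Z',\qquad t=(6r)^{-1/2},$$

where $Z_1,Z_2$ come from two further columns and $Z'$ averages the kernels of $m^2$ others.

Then $\|X_1\|^2=(1+o(1))/(3r)$. Since $m/r\to\infty$, we have $x_1=(3+o(1))r$, while every other $x_p$ is $1+o(1)$. Thus $\beta_1=(\frac34+o(1))r/m$, and

$$t_2\ge t\beta_1^2=(1+o(1))\frac{(3r/8)^{3/2}}{m^2}.$$

This matches Eq. (15). It exceeds the eigenvalue of $y$ when $r\ge(\frac83+\eta)m^{2/3}$. ∎
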